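# Time Iteration in Concave Dynamic Programs with Unbounded Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time iteration is known to converge in concave programs with many states and inequality constraints when returns are bounded. This paper removes the bound for returns of the form $u(c)$, where $c$ is a nonnegative concave function of state and choice. If $u$ satisfies a doubling condition at zero, as logarithmic and power utility do, a finite value is the only growth condition needed on the problem. Every sequence of exact iterates whose initial guess obeys a one-sided bound then approaches the optimal choices, defined as the limits of first choices along maximising sequences of plans. The doubling condition is also necessary for this conclusion to hold in all such programs. A parallel theorem covers Epstein–Zin utility with a positive finite value, any discount factor, and non-unit risk aversion and intertemporal elasticity. It requires finitely many shocks when both parameters are below one.

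## 1. Introduction

Models with borrowing limits, irreversible investment or collateral requirements are usually written with logarithmic, power or Epstein–Zin utility. They often have several assets, and wealth can often grow without bound or come arbitrarily close to zero. A standard way to solve them is *time iteration*: guess tomorrow's marginal values, solve today's Kuhn–Tucker conditions, and repeat.

The convergence theory covers these features only separately. Rendahl (2015) allows many endogenous states and general inequality constraints, but requires a bounded return and an initial guess derived from a bounded concave function. The contraction theorems for unbounded utility concern a single endogenous state, and require the agent to be impatient relative to the return on saving.

This paper treats many states, general convex constraints and unbounded returns together. The return is $u(c)$, with $c$ a nonnegative concave function of state and choice, a form that includes every bounded concave return. There are three results.

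1. Suppose $u$ satisfies a doubling condition at zero and the initial guess obeys a one-sided bound. Then the iterates approach the set of optimal choices at every state where the value is finite (Proposition 1). No impatience condition, weight function or further restriction on the growth of $u$ at infinity is imposed. The guess need not be continuous, monotone or a gradient.
2. These hypotheses are sharp (Proposition 2). The guess "consume a fixed share of resources" works in every problem with finite value if and only if $u$ satisfies the doubling condition. For logarithmic and power utility, among others, I also characterise the continuous nonincreasing marginal-value rules that always work.
3. Under Epstein–Zin utility with non-unit risk aversion and intertemporal elasticity, a positive finite value and an analogous bound on the guess suffice, whatever the discount factor (Proposition 3). If both parameters are below one, the shocks are assumed to take finitely many values.

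A finite value does not by itself guarantee an optimal plan, so optimal choices are defined as limits of first choices along maximising sequences. For logarithmic and power utility they are exactly the first choices of optimal plans. The results concern exact iterates and give no rate. They apply whenever the Kuhn–Tucker systems can be solved; Sections 2.3.2 and 3 give conditions for this.

The difficulty is that the $n$th iterate attaches a value to resources left at date $n$, and under a merely finite value one cannot assume that this term is negligible. The proof does not try to make it vanish. It averages several plans generated by the algorithm, with widely separated horizons. The average consumes each plan's terminal resources at a different date, and so actually delivers the utility that the guess promised.

The closest earlier work is Rendahl (2015), which builds on Coleman (1990) and Deaton (1991); Proposition 1 contains his pointwise convergence result. For one-asset savings problems with unbounded utility, Li and Stachurski (2014), Ma *et al.* (2020) and Ma *et al.* (2025) prove convergence under $\beta R<1$ or a spectral version of it. They obtain geometric rates, and the last two allow stochastic discounting, which I do not.

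For value iteration, convergence from a zero guess with returns of one sign is classical (see Schäl, 1975). Other approaches to unbounded returns use weighted norms (Boyd, 1990), local contractions (Rincón-Zapatero and Rodríguez-Palmero, 2003) or truncation (Bloise *et al.*, 2024). Under Epstein–Zin utility, value iteration is studied by Ren and Stachurski (2020) and, for bounded period utility, by Jaśkiewicz and Nowak (2026). Lujan (2026) iterates on the corresponding Euler equation and reports convergence in practice.

Several tools are borrowed. Summing first-order inequalities is the usual sufficiency argument (Stokey *et al.*, 1989). Returns of the form $u(c)$ and the scaling down of plans are used by Kamihigashi (2005) to study transversality. Asymptotic elasticity and the averaging of payoffs with disjoint supports come from Kramkov and Schachermayer (1999; 2003), whose existence argument is adapted in Proposition 1(c). Power transformations of Epstein–Zin utility appear in Ren and Stachurski (2020).

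## 2. Analysis

This section sets up the problem, states the propositions and discusses their hypotheses. The proofs are collected in Appendix A.

### 2.1. A General Problem

Consider the problem whose Bellman equation is

$$v(x,z)=\sup_{y\in\Gamma(x,z)}\Big\{F(x,y,z)+\beta\int_Z v(y,z')\,Q(z,dz')\Big\},\qquad F(x,y,z)=u(c(x,y,z)). \tag{1}$$

The standing conditions are as follows.

(i) $X\subset\mathbb R^\ell$ is a convex Borel set, and $Q$ is a transition function on a measurable space $Z$.

(ii) The correspondence $\Gamma$ has a measurable graph. For each $z$, $\Gamma(\cdot,z)$ is upper hemicontinuous, has nonempty compact values in $X$, and has a convex graph $A(z)$.

(iii) The function $c\ge0$ is measurable, and $c(\cdot,\cdot,z)$ is concave and continuous on $A(z)$. *Resources*, $w(x,z)=\max_{y\in\Gamma(x,z)}c(x,y,z)$, are attained by a measurable policy $e(x,z)$.

(iv) The function $u$ is concave, strictly increasing and differentiable on $(0,\infty)$, with $u(0)=u(0+)\ge-\infty$. It is normalised so that $u(1)=0$. The discount factor lies in $(0,1)$.

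Up to an additive constant, a bounded concave return $F$ has this form, with $c=F-\inf F$ and $u(c)=c-1$.

A *plan* from $s=(x,z)$ is a sequence with $x_0=x$ and $x_{t+1}\in\Gamma(x_t,z_t)$ almost surely, where $z_0=z$ and $x_{t+1}$ is a measurable function of $z_1,\dots,z_t$. Its *first choice* is $x_1$, its consumption is $c_t=c(x_t,x_{t+1},z_t)$, and its utility is

$$U(c)=\sum_{t\ge0}\beta^t\,\mathbb E\,u(c_t). \tag{2}$$

Write $u^\pm=\max\{\pm u,0\}$, and set $U(c)=-\infty$ if $\sum_t\beta^t\mathbb E u^-(c_t)=\infty$. The value $v(s)$ is the supremum of $U$ over plans from $s$.

The set $G(s)$ of *optimal choices* consists of those $y$ for which some sequence of plans from $s$ has utilities tending to $v(s)$ and first choices tending to $y$. Let $W(y)$ be the supremum of $U$ over plans with first choice $y$. Then $G(s)$ contains $\arg\max W$, and equals it when $W$ is upper semicontinuous.

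Call a plan *safe* if $\sum_t\beta^t\mathbb E u^-(\lambda c_t)<\infty$ for every $\lambda>0$.

**ASSUMPTION 1.** *At the state $s$, $v(s)<\infty$ and some plan is safe.*

Two properties of $u$ will be invoked where stated. They are the *doubling condition*

$$u^-(c/2)\le K\,(1+u^-(c))\quad\text{for some }K\text{ and all }c>0, \tag{D}$$

and the *elasticity condition*

$$\limsup_{c\to\infty}\ c\,u'(c)/u(c)<1. \tag{E}$$

Both hold under constant positive relative risk aversion, and (D) holds whenever $u$ is bounded below. Under (D) every plan with $U>-\infty$ is safe, so Assumption 1 says exactly that $v(s)$ is finite.

### 2.2. Results

The iterates are defined on a measurable set $D\subset X\times Z$, which may omit states with infinite marginal values.

**DEFINITION 1.** *A* time iteration *is a sequence of measurable functions $p_0,h_1,p_1,h_2,\dots$ from $D$ to $\mathbb R^\ell$ with the following property. For $(x,z)\in D$ and $n\ge0$, the choice $y=h_{n+1}(x,z)$ is feasible, $F(x,y,z)$ is finite, and $(y,z')\in D$ almost surely. The integral $q=\beta\int p_n(y,z')Q(z,dz')$ converges absolutely, and*

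$$F(x',y',z)-F(x,y,z)\le p_{n+1}(x,z)\cdot(x'-x)-q\cdot(y'-y)\quad\text{for all }(x',y')\in A(z). \tag{3}$$

This includes the usual algorithm. Let feasibility be described by convex differentiable constraints $\mathbf m(x,y,z)\le0$, with $\ell\times r$ Jacobians $\mathbf J_x$ and $\mathbf J_y$, and let $F$ be differentiable. The Kuhn–Tucker and envelope conditions are

$$0=F_y-\mathbf J_y\boldsymbol\mu+q,\qquad p_{n+1}=F_x-\mathbf J_x\boldsymbol\mu,\qquad \boldsymbol\mu\ge0,\qquad \boldsymbol\mu\cdot\mathbf m=0. \tag{4}$$

They say that $(p_{n+1},-q)$ is the gradient of the concave function $F-\boldsymbol\mu\cdot\mathbf m$. That function dominates $F$ on $A(z)$ and equals it at $(x,y)$, so (3) follows. The multipliers need not be unique.

Put $\bar u(c)=u(1+c)$, a nonnegative concave function with $\bar u(0)=0$.

**ASSUMPTION 2.** *There is an $M\ge1$ such that, for all $(x,z)\in D$ and $x'\in X$,*

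$$p_0(x,z)\cdot(x-x')\le M\Big[\bar u\Big(\frac{w(x,z)}M\Big)+u^-\Big(\frac{w(x',z)}M\Big)+1\Big]. \tag{5}$$

The right-hand side is nondecreasing in $M$, so $M$ may be taken to be an integer. Section 2.3.1 verifies (5) for common guesses.

**PROPOSITION 1.** *Consider a time iteration satisfying Assumption 2, and let Assumption 1 hold at $s=(x,z)\in D$.*

*(a) $\operatorname{dist}(h_n(s),G(s))\to0$. If $x\in\operatorname{int}X$, then also $\operatorname{dist}(h_n(x^n,z),G(s))\to0$ whenever $x^n\to x$ and $(x^n,z)\in D$.*

*(b) If $F(x,\cdot,z)$ is strictly concave where it is finite, then $G(s)$ is a single point $g(s)$, and $h_n(s)\to g(s)$.*

*(c) If (E) holds, then $G(s)$ is the set of first choices of optimal plans.*

*Proof.* In Appendix A. □

Suppose the hypotheses hold and $G(\cdot,z)$ is single-valued on an open subset of $X$. The second half of (a) then says that $h_n(\cdot,z)$ converges continuously there, and hence uniformly on compact subsets.

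To examine sharpness, fix $u$ and $\beta$. A *rule* is a continuous nonincreasing function $\psi:(0,\infty)\to[0,\infty)$, read as a guess for the marginal value of resources. It generates $p_0=\psi(w)w_x$, where $w>0$ on $D$ and $w_x$ is a supergradient of the concave function $w(\cdot,z)$.

Call $\psi$ *reliable* if, in every problem satisfying (i)–(iv) with this $u$ and $\beta$, every time iteration started in this way has $\operatorname{dist}(h_n(s),G(s))\to0$ at each $s\in D$ with finite value.

**PROPOSITION 2.** *(a) Let $\varepsilon\in(0,1)$. The rule $\psi(w)=u'(\varepsilon w)$ is reliable if and only if $u$ satisfies (D).*

*(b) Let $u$ satisfy (D) and (E). A rule $\psi$ is reliable if and only if*
$$\sup_{w>0}\frac{w\,\psi(w)}{1+|u(w)|}<\infty .$$

*Proof.* In Appendix A. □

For the last result keep (i)–(iii), and replace (iv) by the preferences of Epstein and Zin (1989). Let $\beta>0$ be arbitrary and let $\rho,\alpha<1$ be nonzero. Risk aversion is $1-\alpha$ and the intertemporal elasticity is $1/(1-\rho)$. For a date-$n$ random variable $\xi$, define $U_n(c;\xi)=V_0$ by

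$$V_n=\xi,\qquad V_t=\Big(c_t^\rho+\beta\,(\mathbb E_tV_{t+1}^\alpha)^{\rho/\alpha}\Big)^{1/\rho}, \tag{6}$$

with powers extended continuously to $[0,\infty]$. Lifetime utility is the monotone limit $U(c)=\lim_nU_n(c;c_n)$. The value $v$ and the set $G$ are defined from $U$ as before.

The Euler equation now contains the level of utility, so the algorithm also carries measurable functions $v_n:D\to(0,\infty)$. With $y=h_{n+1}(x,z)$, require $c=c(x,y,z)$ and $R=(\int v_n(y,z')^\alpha Q(z,dz'))^{1/\alpha}$ to be positive and finite. The update in Definition 1 becomes

$$\begin{gathered}
v_{n+1}=(c^\rho+\beta R^\rho)^{1/\rho},\qquad q=\beta\Big(\frac R{v_{n+1}}\Big)^{\rho-1}\int\Big(\frac{v_n(y,z')}R\Big)^{\alpha-1}p_n(y,z')\,Q(z,dz'),\\
\Big(\frac c{v_{n+1}}\Big)^{\rho-1}\big[c(x',y',z)-c\big]\le p_{n+1}\cdot(x'-x)-q\cdot(y'-y)\quad\text{on }A(z).
\end{gathered} \tag{7}$$

As before, the inequality follows from the Kuhn–Tucker and envelope conditions.

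**ASSUMPTION 3.** *There is an $M>1$ such that, for all $(x,z)\in D$ and $x'\in X$,*

$$v_0(x,z)\le M\,w(x,z),\qquad v_0(x,z)+p_0(x,z)\cdot(x'-x)\ge w(x',z)/M. \tag{8}$$

**PROPOSITION 3.** *Consider an iteration (7) satisfying Assumption 3. If $\rho<0<\alpha$, suppose that $Z$ is finite. Then at every $s\in D$ with $0<v(s)<\infty$,*
$$v_n(s)\to v(s)\qquad\text{and}\qquad\operatorname{dist}(h_n(s),G(s))\to0.$$
*If $\rho<0$, every cluster point of $h_n(s)$ is the first choice of an optimal plan.*

*Proof.* In Appendix A. □

Taking $\alpha=\rho$ covers additive power utility with any discount factor, including $\beta\ge1$.

### 2.3. Discussion

#### 2.3.1. Initial guesses

Write $w=w(x,z)$ and $w'=w(x',z)$.

If $p_0$ is a supergradient of a bounded concave function $f$, then $p_0\cdot(x-x')\le2\sup|f|$ and (5) holds. This is the case treated by Rendahl (2015). If $X$ is bounded, every bounded $p_0$ qualifies.

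Next let $p_0=u'(c_0)w_x$, where $c_0(x,z)$ is any measurable consumption rule with $c_0\ge w/M>0$. Then $p_0\cdot(x-x')\le u'(c_0)(w-w')$. This is nonpositive if $w'\ge w$, and otherwise is at most

$$u'(w/M)(w-w')\le M\,[u(w/M)-u(w'/M)]. \tag{9}$$

So (5) holds, whatever the utility function.

Under (E), inequality (A.2) below shows that (5) holds for some $M$ as soon as, for some $L\ge1$,

$$p_0\cdot(x-x')\le L\,[\bar u(w)+u^-(w'/L)+1]. \tag{10}$$

Assumption 3 holds if $p_0$ is a supergradient of a concave $v_0$ with $w/M\le v_0\le Mw$ on $X\times Z$. It also holds for $v_0=kw$ and $p_0=k'w_x$, where $k,k'$ are measurable functions with $1/M\le k'\le k\le M$.

#### 2.3.2. Existence of the iterates

The propositions apply to any sequence of solutions. For gradient guesses, solutions exist under the usual regularity conditions, because the envelope argument is local and does not use boundedness (cf. Rendahl, 2015; Marimon and Werner, 2021).

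For instance, let $Z$ be finite. Let $f_0(\cdot,z)$ be concave on $X$ and differentiable on $\operatorname{int}X$, and let $f_n$ be its Bellman iterates in (1). Suppose that on $\operatorname{int}X$ each maximum is finite and attained by a measurable policy $h_n$ with values in $\operatorname{int}X$. Suppose also that $F$ and $\mathbf m$ are continuously differentiable near these points, and that the binding constraints have independent $y$-gradients.

Assume inductively that $f_n$ is differentiable, and let $p$ be a supergradient of $f_{n+1}(\cdot,z)$ at $x$. Then $(x,h_{n+1}(x,z))$ maximises $F(x',y',z)+\beta\int f_n(y',z')Q(z,dz')-p\cdot x'$ over $A(z)$, so (4) holds with $p_{n+1}=p$. The first equation and complementary slackness determine $\boldsymbol\mu$, and the second equation determines $p$. The supergradient is therefore unique, and $(h_n,\nabla f_n)$ is a time iteration on $\operatorname{int}X\times Z$.

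## 3. A Portfolio Example

### 3.1. Model

A household with $u=\log$ holds $\ell$ assets and cannot sell them short. Thus $X=\mathbb R^\ell_+$ and

$$w=R(z)\cdot x+Y(z),\qquad \Gamma=\{y\ge0:\textstyle\sum_jy_j\le w\},\qquad c=w-\sum_jy_j .$$

Shocks are independent and identically distributed. Income $Y$ is positive, and the returns $R_j\ge0$ are linearly independent random variables. Assume only that $\mathbb E|\log Y|$ and each $\mathbb E\log(1+R_j)$ are finite.

Consuming all resources gives finite utility. Along any plan, $\mathbb E\log(1+w_t)$ is bounded by a fixed affine function of $t$. The value is therefore finite.

### 3.2. Convergence

Start from the rule $c_0=\varepsilon w$, with $0<\varepsilon<1$. The iterates exist. To see this, set $f_0(w)=\varepsilon^{-1}\log w$ and

$$f_{n+1}(w)=\max_y\{\log(w-\textstyle\sum_jy_j)+\beta\,\mathbb Ef_n(R\cdot y+Y)\}.$$

By induction, $f_n$ is increasing, concave and bounded in absolute value by a multiple of $1+|\log w|$. The maximum is attained with $c>0$, and the envelope theorem gives $f_{n+1}'=1/c$. Monotone convergence of difference quotients gives $\beta\,\mathbb E[f_n'R_j]\le1/c$, with equality if $y_j>0$. These are conditions (4) for $p_n=f_n'(w)R$.

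By Proposition 1(c), optimal plans exist, and by strict concavity they share one consumption process. They must also share date-1 wealth. Otherwise, on the event where one plan is richer, it could copy the other and consume the difference. Independence of the returns then makes the optimal portfolio unique, and Proposition 1(a) shows that the iterates converge to it.

With one asset, the theorem of Ma *et al.* (2020) would require $\beta\,\mathbb ER<1$, $\mathbb EY<\infty$ and $\mathbb E[1/Y]<\infty$. It would also require $u'(c_0)-u'(w)$ to be bounded, which excludes this guess. Here all three expectations may be infinite.

## 4. Concluding Remarks

In concave programs with returns $u(c)$, time iteration needs neither bounded returns nor impatience. Under the doubling condition and a one-sided bound on the initial guess, a finite value suffices, and neither of those two conditions can simply be dropped. The argument extends to Epstein–Zin utility.

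The analysis leaves out interpolation error and the unit-parameter cases of Epstein–Zin utility. It also leaves open whether Proposition 3 needs finitely many shocks when $\rho<0<\alpha$.

## A Proofs

Plans exist from every state, since one can always follow $e$. A convex combination of plans with the same initial shock is a plan from the combined initial state. Its consumption is at least the combination of the consumptions.

Under (iv), concavity, monotonicity and $u(1)=0$ give, for $a,b,c\ge0$ and $\lambda\in[0,1]$,

$$u^+\le\bar u\le u^++u(2),\qquad \bar u(\lambda c)\ge\lambda\bar u(c),\qquad u(a+b)\ge u^+(a)-u^-(b). \tag{A.1}$$

Under (E) there are $\eta\in(0,1)$ and $c_*>1$ with $cu'(c)\le\eta u(c)$ for $c\ge c_*$. Integrating gives $u(Nc)\le N^\eta u(c)$ for such $c$ and $N\ge1$. Hence, for all $c\ge0$ and $N\ge1$,

$$\bar u(Nc)\le u(N(c_*+c))\le N^\eta\,[\bar u(c)+u(c_*)]. \tag{A.2}$$

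**LEMMA 1.** *Assume (i)–(iii), and let $\pi^1,\pi^2,\dots$ be plans from $s$. There are finite convex combinations $\tilde\pi^k$ of $\{\pi^j:j\ge k\}$ that converge almost surely, at every date, to a plan from $s$. Their consumptions converge to its consumption.*

*Proof.* For each history of shocks, the reachable sets $C_0=\{x\}$ and $C_{t+1}=\Gamma(C_t,z_t)$ are compact by (ii). So is the graph of $\Gamma(\cdot,z_t)$ over $C_t$. Hence $S_t=\sup_k|x^k_t|$ is almost surely finite.

The sequences $(2^{-t}x^k_t/(1+S_t))_{t\ge0}$ are bounded in the Hilbert space $\ell^2(L^2)$. By weak compactness and Mazur's lemma, convex combinations of the required kind converge in norm. A subsequence of them converges almost surely at every date. The limit is feasible because the graphs are compact, and consumption converges because $c$ is continuous. □

### A.1 Proof of Proposition 1

Write $\int f\,d\nu=\sum_t\beta^t\mathbb Ef_t$. This defines a finite measure $\nu$ on dates and histories. Let $c^\circ$ be the consumption of a safe plan from $s$.

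The two statements in (a) are proved together. For the first, put $x^n=x$ and $C=\{x\}$. For the second, let $C\subset X$ be a closed ball centred at $x$, and discard finitely many $n$ so that $x^n\in C$. In both cases $C'=\Gamma(C,z)$ is compact.

*Step 1: there is a $B<\infty$ such that $\int\bar u(c)\,d\nu\le B$ for every plan from $C\times\{z\}$.*

Average a plan from $s$ with the safe plan. The result is safe, and (A.1) gives
$$\int u^+(c/2)\,d\nu\le v(s)+\int u^-(c^\circ/2)\,d\nu .$$
Since $\bar u(c)\le2\bar u(c/2)\le2u^+(c/2)+2u(2)$, this gives a uniform bound for plans from $s$. A plan from $x'\in C$, averaged with any plan from $2x-x'\in C$, is a plan from $s$ with at least half the consumption. Doubling the bound proves the claim.

*Step 2: the plans generated by the algorithm.*

Let $\pi^n$ start at $(x^n,z)$, use $h_{n-t}$ at each date $t<n$, and use $e$ from date $n$ on. Its states lie in $D$ almost surely up to date $n$, and its consumption $c^n$ satisfies $c^n_n=w(x_n,z_n)$. Put

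$$J_n=\sum_{t<n}\beta^t\,\mathbb Eu(c^n_t)+\beta^nM\,\mathbb E\bar u(c^n_n/M).$$

I claim that

$$\liminf_nJ_n\ge v(s). \tag{A.3}$$

Let $(x'_t)$ be a safe plan from $(x^n,z)$ with consumption $c'$, and put $d_t=p_{n-t}(x_t,z_t)\cdot(x_t-x'_t)$. Both $x_{t+1}$ and $x'_{t+1}$ are known at date $t$. Thus (3) and (5) give

$$d_t\le u(c^n_t)-u(c'_t)+\beta\,\mathbb E_td_{t+1}\quad(t<n),\qquad d_n\le M\,[\bar u(c^n_n/M)+u^-(c'_n/M)+1].$$

By Step 1 and safety, $d_n^+$ is integrable. By backward induction, so is every $d_t^+$. Expectations can therefore be taken in $[-\infty,\infty)$, and $d_0=0$ yields

$$J_n\ge\sum_{t<n}\beta^t\,\mathbb Eu(c'_t)-\beta^nM\,[\mathbb Eu^-(c'_n/M)+1]. \tag{A.4}$$

Now fix a safe plan from $s$ with consumption $c$, and fix $\theta\in(0,1)$. For large $n$, $x^n=\theta x+(1-\theta)\hat x$ with $\hat x\in C$. Combining with any plan from $\hat x$ gives a plan from $x^n$ with $c'\ge\theta c$. By monotonicity, (A.4) holds with $\theta c$ in place of $c'$.

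The last term of (A.4) then tends to zero, because it is the $n$th term of a convergent series. So $\liminf J_n\ge U(\theta c)$, and $U(\theta c)\uparrow U(c)$ as $\theta\uparrow1$.

Finally, any plan with $U>-\infty$ becomes safe when combined with weight $\lambda>0$ on the safe plan. By concavity the loss of utility is $O(\lambda)$. Safe plans therefore approach $v(s)$, which proves (A.3).

*Step 3: averaging over horizons.*

Let $y$ be a cluster point of $y^n=h_n(x^n,z)\in C'$. By compactness, part (a) follows once $y\in G(s)$ is shown.

Put $a_n(t)=\beta^t\mathbb E\bar u(c^n_t)$, so that $\sum_ta_n(t)\le B$. Pass to a subsequence along which $y^n\to y$ and $a_n(t)\to a(t)$ for every $t$. Fatou's lemma gives $\sum_ta(t)\le B$, and hence $a(t)\to0$.

Fix $\lambda\in(0,1)$ and $\delta>0$. The process $r_t=u^-(\lambda c^\circ_t/2)+u(2)$ is $\nu$-integrable. Choose $n_1<\dots<n_M$ successively from the subsequence, with $n_1$ large, so that

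$$|y^{n_i}-y|<\delta,\qquad J_{n_i}>v(s)-\delta,\qquad \sum_{t\ge n_1}\beta^t\mathbb Er_t<\delta,\qquad a_{n_i}(n_j)<\delta\ \ \text{for }j<i. \tag{A.5}$$

The last requirement can be met because $a(t)<\delta$ for all large $t$, and $a_n(n_j)\to a(n_j)$ once $n_j$ is fixed. For $n_1$ large we also have
$$\hat x=x+\frac{2(1-\lambda)}\lambda\Big(x-\frac1M\sum_ix^{n_i}\Big)\in C .$$

Put weight $(1-\lambda)/M$ on each $\pi^{n_i}$, weight $\lambda/2$ on the safe plan, and weight $\lambda/2$ on any plan from $\hat x$. The result is a plan from $s$ whose first choice is within $\delta+\lambda\operatorname{diam}C'$ of $y$. Its consumption satisfies

$$\tilde c_t\ge\frac1M\sum_{i=1}^M\big[(1-\lambda)c^{n_i}_t+\lambda c^\circ_t/2\big].$$

In particular it is safe.

Define $f^i_t$ to be $u(c^{n_i}_t)$ for $t<n_i$, $M\bar u(c^{n_i}_t/M)$ for $t=n_i$, and $0$ for $t>n_i$. Then $f^i$ is $\nu$-integrable, with integral $J_{n_i}$. There are two kinds of dates.

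Suppose $t$ is none of the $n_j$. Apply concavity to the average over $i$. Bound the terms with $t<n_i$ by concavity again, and those with $t>n_i$ by dropping $c^{n_i}_t\ge0$. This gives

$$u(\tilde c_t)\ge\frac{1-\lambda}M\sum_if^i_t-\lambda u^-(c^\circ_t/2)-\mathbf 1_{\{t\ge n_1\}}r_t .$$

Suppose $t=n_j$. Then $\tilde c_t\ge(1-\lambda)c^{n_j}_t/M+\lambda c^\circ_t/2$, and (A.1) gives

$$u(\tilde c_t)\ge(1-\lambda)\,\bar u(c^{n_j}_t/M)-r_t\ge\frac{1-\lambda}M\sum_if^i_t-\frac1M\sum_{i>j}\bar u(c^{n_i}_t)-r_t .$$

Integrating and using (A.5),

$$U(\tilde c)\ge(1-\lambda)(v(s)-\delta)-\lambda\int u^-(c^\circ/2)\,d\nu-(M+1)\delta .$$

Since $\lambda$ and $\delta$ are arbitrary, $y\in G(s)$. This proves (a).

*Step 4: part (b).*

Let $y,y'\in G(s)$, and take maximising sequences of plans with first choices $y_k\to y$ and $y'_k\to y'$. Abbreviate $F(x,\cdot,z)$ to $F$. By Step 1, $F(y_k)$ and $F(y'_k)$ are eventually bounded below. So $F(y)$ and $F(y')$ are finite, by continuity.

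The utility of the average of the two $k$th plans exceeds the average of their utilities by at least
$$F\big(\tfrac12(y_k+y'_k)\big)-\tfrac12F(y_k)-\tfrac12F(y'_k).$$
If $y\ne y'$, this has a positive limit, which contradicts the definition of $v(s)$.

*Step 5: part (c).*

I first show that the processes $\bar u(c)$, over plans from $s$, are uniformly $\nu$-integrable. They are bounded in $L^1(\nu)$ by Step 1. If the claim failed, there would be a $\delta>0$, consumptions $c^k$ and sets $E_k$ with $\nu(E_k)\to0$ and $\int_{E_k}\bar u(c^k)\,d\nu\ge2\delta$.

Pass to a subsequence along which the integral of $\bar u(c^k)$ over $\bigcup_{j>k}E_j$ is at most $\delta$, and remove that union from $E_k$. The sets are now disjoint and the integrals are at least $\delta$. By (A.2), the average of the first $N$ plans satisfies

$$\int\bar u(\tilde c)\,d\nu\ge\sum_{k\le N}\int_{E_k}\bar u(c^k/N)\,d\nu\ge N^{1-\eta}\delta-\frac{u(c_*)}{1-\beta}.$$

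For large $N$ this contradicts Step 1.

Now let $y\in G(s)$, and apply Lemma 1 to a maximising sequence whose first choices tend to $y$. By concavity the convex combinations are again maximising. Uniform integrability of the positive parts and Fatou's lemma for the negative parts show that the limit plan is optimal. Its first choice is $y$. The reverse inclusion is immediate. □

### A.2 Proof of Proposition 2

*Sufficiency.* Under (D), a finite value gives Assumption 1, so only Assumption 2 needs checking. For (a), it follows from (9) with $M\ge1/\varepsilon$.

For (b), let $L\ge1$ bound the supremum. We have $p_0\cdot(x-x')\le\psi(w)(w-w')$, which is nonpositive if $w'\ge w$. Otherwise it is at most
$$L(1+|u(w)|)\le L[1+\bar u(w)+u^-(w')].$$
This gives (10), and hence Assumption 2.

*Necessity.* I show that, for any $u$, a reliable rule satisfies

$$\sup_{w>0}\frac{w\psi(w)}{\Lambda(w)}<\infty\quad\text{for every }\theta\in(0,1),\qquad\text{where }\Lambda(w)=1+|u(\theta w)|+|u(w)|. \tag{A.6}$$

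Suppose this fails for some $\theta$. Put $t_0=0$. Given $t_{k-1}$, choose $w_k$ with
$$w_k\psi(w_k)\ge k^3\Lambda(w_k)\qquad\text{and}\qquad\beta^{t_{k-1}+1}w_k\psi(w_k)\ge k .$$
Let $t_k$ be the largest integer $t$ with $\beta^tw_k\psi(w_k)\ge k$. Then $t_k>t_{k-1}$ and $\beta^{t_k}\Lambda(w_k)\le1/(\beta k^2)$.

Set $d_{t_k}=w_k$, and $d_t=1$ at all other dates. The series $V(y)=\sum_{t\ge1}\beta^tu(d_ty)$ converges uniformly on $[\theta,1]$, so $V$ is continuous and concave there. Choose $b>0$ with
$$b\,u'(1)>\frac{V(1)-V(\theta)}{1-\theta}.$$

Let $X=[\theta,1]$, let $Z=\{0,1,\dots\}$ with $z'=z+1$, and set

$$\Gamma(x,0)=X,\quad c(x,y,0)=1+b(1-y);\qquad \Gamma(x,z)=[\theta,x],\quad c(x,y,z)=d_zx\quad(z\ge1).$$

Conditions (i)–(iv) hold. From $s=(x,0)$, the best plan with first choice $y$ keeps the state at $y$ forever. So $W(y)=u(1+b(1-y))+V(y)$. This function is finite and continuous, and its left derivative at $1$ is negative. Hence $v(s)$ is finite and $G(s)$ is a closed set that excludes $1$.

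The rule gives $p_0(x,0)=0$ and $p_0(x,z)=d_z\psi(d_zx)$ for $z\ge1$. For $z\ge1$, Definition 1 is satisfied by

$$h_{n+1}(x,z)=x,\qquad p_{n+1}(x,z)=d_zu'(d_zx)+\beta p_n(x,z+1)\ge0 .$$

At $z=0$ put $p_n=0$ and $\phi_n(y)=\beta p_{n-1}(y,1)-b\,u'(1+b(1-y))$. Let $h_n(x,0)$ be a point $y$ with $\phi_n(y)(y'-y)\le0$ for all $y'\in X$. Such a point exists because $\phi_n$ is continuous, and it satisfies (3).

For $n=t_k$, monotonicity of $\psi$ and $u'$ gives
$$\phi_n\ge\beta^{t_k}w_k\psi(w_k)-bu'(1)\ge k-bu'(1)\quad\text{on }X.$$
So $h_{t_k}(s)=1$ for all large $k$, and $\psi$ is not reliable. This proves (A.6).

For (b), take $\theta=1/2$. Condition (D) bounds $\Lambda$ by a multiple of $1+|u|$.

For (a), take $\theta\in(\varepsilon,1)$. For $w\le1$, concavity and (A.6) give, for some $L$,

$$u^-(\varepsilon w)-u^-(\theta w)\le w\,u'(\varepsilon w)\le L\,[1+2u^-(\theta w)].$$

With $\kappa=\varepsilon/\theta<1$, this bounds $u^-(\kappa c)$ by a multiple of $1+u^-(c)$ for $c\le\theta$. For $c>\theta$ we have $u^-(\kappa c)\le u^-(\varepsilon)$. Iterating the bound $j$ times, where $\kappa^j\le1/2$, gives (D). □

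### A.3 Proof of Proposition 3

Two classical inequalities are used (Hardy *et al.*, 1952, Chapter VI). For any measure and nonzero $r\le1$, write $\|f\|_r=(\int f^r)^{1/r}$ for $[0,\infty]$-valued $f$.

- *Reverse Minkowski.* The functional $\|\cdot\|_r$ is superadditive. It is also monotone and positively homogeneous.
- *Reverse Hölder.* If $k$ is positive and finite with $0<\|k\|_r<\infty$, then $\|f\|_r\le\int(k/\|k\|_r)^{r-1}f$, with equality at $f=k$.

For $\sigma\ne0$ put $\Phi_n(f;\zeta)=U_n(f^{1/\sigma};\zeta^{1/\sigma})^\sigma$. By (6), this is a composition of such functionals with exponents $\rho/\sigma$ and $\alpha/\sigma$. Therefore

$$\Phi_n\text{ is monotone, positively homogeneous and superadditive if }\rho/\sigma\le1\text{ and }\alpha/\sigma\le1. \tag{A.7}$$

If $\rho>0$, then $U_n(c;c_n)=U_{n+1}(c;0)$, which increases to $U(c)$. If $\rho<0$, then $U_n(c;c_n)=U_{n+1}(c;\infty)$, which decreases to $U(c)$.

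*Step 1: comparison.*

Define $\pi^n$ and $c^n$ as in Section A.1, starting from $s$. I claim that every plan from $s$, with consumption $c'$, satisfies

$$U_n(c';c'_n/M)\le v_n(s)=U_n\big(c^n;v_0(x_n,z_n)\big)\le U_n(c^n;Mc^n_n). \tag{A.8}$$

The equality follows from (7), and the last inequality from (8).

For the first inequality, let $V'_t$ solve (6) for $c'$ with terminal value $c'_n/M$. Write $V_t=v_{n-t}(x_t,z_t)$ and $P_t=p_{n-t}(x_t,z_t)$. I show by backward induction that
$$V'_t\le V_t+P_t\cdot(x'_t-x_t).$$
At $t=n$ this follows from (8). For $t<n$, let $R$ and $q$ be as in (7) at $(x_t,z_t)$, and put
$$\kappa=(c^n_t/V_t)^{\rho-1},\qquad\omega=\beta(R/V_t)^{\rho-1}(V_{t+1}/R)^{\alpha-1}.$$
Applying reverse Hölder twice gives $V'_t\le\kappa c'_t+\mathbb E_t[\omega V'_{t+1}]$ and $V_t=\kappa c^n_t+\mathbb E_t[\omega V_{t+1}]$. The induction hypothesis and (7) then give

$$V'_t\le V_t+\kappa(c'_t-c^n_t)+q\cdot(x'_{t+1}-x_{t+1})\le V_t+P_t\cdot(x'_t-x_t).$$

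At $t=0$ this proves (A.8).

Now take any subsequence along which $h_n(s)\to y$ and $v_n(s)\to L\in[0,\infty]$. By compactness, it suffices to show that $L=v(s)$ and $y\in G(s)$.

*Step 2: the case $\rho>0$.*

By (A.8), $v_n(s)\ge U_n(c';0)\to U(c')$ for every plan. So $L\ge v(s)$.

Take $\sigma=\max\{\rho,\alpha\}\in(0,1)$, for which (A.7) holds. Fix $\lambda\in(0,1)$ and an integer $N$ with $\lambda N^{1-\sigma}\ge M^\sigma$. Choose $n_1<\dots<n_N$ from the subsequence, and let $\tilde c$ be the consumption of the average of the plans $\pi^{n_i}$.

Let $k^i_t$ equal $c^{n_i}_t$ for $t<n_i$, $Mc^{n_i}_t$ for $t=n_i$, and $0$ afterwards. Concavity of the power function gives, at every date,
$$\tilde c_t^{\,\sigma}\ge\frac1N\sum_{i:\,t<n_i}(k^i_t)^\sigma .$$
At $t=n_j$ we also have
$$\lambda\tilde c_t^{\,\sigma}\ge\lambda(c^{n_j}_t/N)^\sigma\ge\frac1N(k^j_t)^\sigma .$$
Multiply the first inequality by $1-\lambda$, and add the second at the dates $n_j$. This shows that $\tilde c^{\,\sigma}\ge\frac{1-\lambda}N\sum_i(k^i)^\sigma$ at all dates.

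For $m>n_N$ we have $U_m(k^i;0)=U_{n_i}(c^{n_i};Mc^{n_i}_{n_i})$. Hence (A.7) and (A.8) give

$$v(s)^\sigma\ge U(\tilde c)^\sigma\ge U_m(\tilde c;0)^\sigma\ge\frac{1-\lambda}N\sum_iv_{n_i}(s)^\sigma .$$

As $n_1\to\infty$, the first choice of the averaged plan tends to $y$ and the right-hand side tends to $(1-\lambda)L^\sigma$. Letting $\lambda\to0$ gives $L=v(s)$ and $y\in G(s)$.

*Step 3: the case $\rho<0$.*

Take $\sigma=\min\{\rho,\alpha\}<0$, for which (A.7) holds, and put $K=M^{-\sigma}>1$. Fix a plan with $U(c')>0$; note that $U(c')\le c'_0<\infty$. Put $f=(c')^\sigma$. Both $\Phi_n(f;0)$ and $\Phi_n(f;f_n)$ tend to the finite limit $U(c')^\sigma$.

Since $(f;f_n)=K^{-1}(f;Kf_n)+(1-K^{-1})(f;0)$, (A.7) gives

$$U_n(c';c'_n/M)^\sigma=\Phi_n(f;Kf_n)\le\Phi_n(f;0)+K\,[\Phi_n(f;f_n)-\Phi_n(f;0)]\to U(c')^\sigma .$$

As $\sigma<0$, (A.8) implies $L\ge U(c')$. Taking the supremum over plans gives $L\ge v(s)$.

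Apply Lemma 1 to the plans $\pi^n$ along the subsequence. Let $\tilde c^k$ be the consumptions of the convex combinations. Let $c^*$ be the consumption of the limit plan, whose first choice is $y$.

For $n\ge m$, (A.8) and monotonicity give $U_m(c^n;\infty)\ge v_n(s)$. By (A.7) with $\sigma=1$, it follows that $\liminf_kU_m(\tilde c^k;\infty)\ge L$.

Let $V^k_t$ and $V^*_t$ solve (6) for $\tilde c^k$ and $c^*$, with terminal value $\infty$ at date $m$. Backward induction shows that $\limsup_kV^k_t\le V^*_t$ almost surely. Indeed, the aggregator is continuous and monotone, so only the certainty equivalent needs attention.

- If $\alpha<0$, conditional Fatou gives $\liminf_k\mathbb E_t(V^k_{t+1})^\alpha\ge\mathbb E_t(V^*_{t+1})^\alpha$, and the power $1/\alpha$ reverses the inequality.
- If $\alpha>0$, then $Z$ is finite and the expectation is a finite sum.

Thus $U_m(c^*;\infty)\ge L$ for every $m$, and so $v(s)\ge U(c^*)\ge L\ge v(s)$. The limit plan is optimal, $L=v(s)$, and $y\in G(s)$. □
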